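# The Incentive Ratio of Competitive Multi-unit Assignment under Dichotomous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study how much one agent can gain by hiding acceptable objects when agents have dichotomous preferences, can receive several objects, and are served by a competitive equilibrium with equal incomes. For every $n\ge 60$ there is a problem with $n$ agents in which hiding a single object multiplies an agent's utility by more than $n-6\log_2 n-19$. Equilibrium prices are unique before and after the lie, so the bound applies to every equilibrium selection. Conversely, there is a selection under which hiding objects never multiplies utility by more than $n-\frac17\log_2 n+5$. The best attainable ratio is therefore $n-\Theta(\log n)$. Both bounds hold unchanged for $c$-fold replicas of $n$-agent problems, for every $c$, with a worst-case problem that depends on $c$.

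## 1. Introduction

In a multi-unit assignment problem, objects that come in several copies are distributed without money. An agent may obtain many objects, but only one copy of each, as happens with interviews, committee seats and slots in a sports schedule. Preferences are dichotomous when each agent divides the objects into acceptable and unacceptable ones and wants as many of the former as possible.

Ortega (2020) compares two solutions to this problem, the egalitarian solution and the competitive equilibrium with equal incomes. In his model, agents can lie only by hiding acceptable objects. He shows that no group can manipulate the egalitarian solution, whereas some groups can manipulate the competitive one.

The defect he finds looks mild. In his example, three agents gain at most about 3%. They do so by creating *perfect* objects, whose supply equals their demand and whose prices are indeterminate. He also asserts, with an informal argument, that a suitable selection of equilibria cannot be manipulated by individuals (Section 4 of the arXiv version). One might conclude that careful equilibrium selection removes most of the problem.

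My contribution is to determine how much selection can achieve. No selection is strategy-proof, so that assertion is incorrect. In fact, with $n$ agents, a single agent who hides a single object can multiply her utility by $n-O(\log n)$. This happens with no perfect objects, and with unique equilibrium prices both before and after the lie.

A gain of this size is close to the largest conceivable. In any equilibrium an agent receives at least $1/n$ times the number of objects she accepts, so she can never gain more than a factor $n$. I show that the logarithmic shortfall from $n$ is real, by constructing a selection under which the factor is at most $n-\Omega(\log n)$.

The usual defence of competitive mechanisms is that they are hard to manipulate in large markets. Suppose, then, that every agent is replaced by $c$ clones and every capacity is multiplied by $c$. Nobody can now hold more than a fraction $1/c$ of the supply of any object. Yet both bounds remain as they were, for every $c$. The worst-case problem depends on $c$, and its number of objects grows linearly with $c$.

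### 1.1. Related Literature

The results are connected to three lines of work.

1. *Assignment with dichotomous preferences.* When each agent receives at most one object, Bogomolnaia and Moulin (2004) show that the egalitarian solution is both competitive and group strategy-proof. The pseudo-market of Hylland and Zeckhauser (1979) thus has a non-manipulable selection on that domain. Ortega (2020) shows that the two solutions separate under multi-unit demand. For general concave utilities, Garg, Tao and Végh (2025) compare equilibria with Nash welfare maximizers, and show that an agent's utility can differ by a factor $\Omega(n)$ across equilibria of one market. The gap in this paper is between two markets that differ in one reported bit and have one equilibrium price vector each.

2. *Incentive ratios.* The largest factor by which a lie can raise utility was introduced by Chen, Deng and Zhang (2011). In Fisher markets it is 2 for linear utilities (Chen, Deng, Zhang and Zhang, 2012). Under weak gross substitutes it is at most 2, and the gain vanishes with the manipulator's largest market share (Chen, Deng, Tang and Zhang, 2016). Both conclusions fail here, although utilities are linear with coefficients 0 and 1 up to the limit of one copy per agent.

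   Unbounded ratios are known for exchange economies (Polak, 2016). I also recall, but have not verified, an unbounded example with general piecewise-linear utilities in the Fisher market literature, so I do not claim unboundedness for such utilities as new. The contribution here is the order $n-\Theta(\log n)$ for the best selection, with equal incomes, dichotomous preferences and any degree of replication. My construction passes price changes along a chain of agents through their budgets, an idea familiar from hardness proofs for market equilibria (Chen and Teng, 2009; Vazirani and Yannakakis, 2011).

3. *Large markets.* Gains from manipulating prices vanish in large economies under a continuity condition (Roberts and Postlewaite, 1976), or on average over the reports of others (Azevedo and Budish, 2019). Those results fix the set of goods, so mine do not contradict them. Nguyen (2026) shows that shared supply constraints can leave a thin market inside a large one, and hence room for manipulation. My construction also relies on a single spare unit, but uses only ordinary capacities.

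### 1.2. Summary of Results

No selection from the competitive solution is strategy-proof, already with ten agents (Example 1). For $n\ge60$, every selection has incentive ratio above $n-6\log_2 n-19$ on $c$-fold replicas of $n$-agent problems (Theorem 1). I then define *tight* equilibria, which always exist and are unique in prices and utilities (Theorem 2). Their incentive ratio is at most $n-\frac17\log_2 n+5$ (Theorem 3). I have not optimized the constants.

Section 2 presents the model. Sections 3 and 4 contain the lower and upper bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model

A **multi-unit assignment problem (MAP)** $(R,q)$ has a set $N$ of $n$ agents and a finite set $M$ of objects. Agent $i$ accepts the objects in $R_i\subseteq M$. Object $k$ has an integer capacity $q_k\ge1$ and is accepted by at least $q_k$ agents. It is **perfect** if exactly $q_k$ agents accept it, and **over-demanded** otherwise.

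A bundle for agent $i$ is a vector of shares $z_{ik}\in[0,1]$ with $z_{ik}=0$ for $k\notin R_i$. A share is the probability of receiving one copy, and her utility is $u_i=\sum_k z_{ik}$. I write $\log$ for $\log_2$ and $x\wedge y$ for $\min\{x,y\}$.

### 2.1. The Competitive Solution

**Definition 1** (Ortega, 2020). A **constrained competitive equilibrium (CCE)** is a profile of bundles $Z$ and a price vector $p\ge0$ such that every agent's bundle maximizes her utility among bundles costing at most 1, and the market clears: $\sum_i z_{ik}=q_k$ for all $k$.

A bundle is optimal exactly when it is obtained by buying acceptable objects in increasing order of price, splitting ties in any way, until the money or the objects run out. Prices therefore determine utilities. Define the **cutoff** of agent $i$ as

$$t_i=\min\Big\{\tau\ge0:\ \sum_{k\in R_i:\ p_k\le\tau}p_k\ge1\Big\},\tag{1}$$

with $t_i=\infty$ if there is no such $\tau$. In every CCE,

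$$k\in R_i\text{ and }p_k<t_i\ \implies\ z_{ik}=1,\tag{2}$$

$$z_{ik}>0\ \implies\ p_k\le t_i,\tag{3}$$

$$t_i<\infty\ \implies\ \textstyle\sum_k p_kz_{ik}=1.\tag{4}$$

A MAP can have many equilibria. The following test rules this out.

**Lemma 1.** *Suppose that in some CCE every object has an agent whose share of it lies strictly between 0 and 1. Then all CCE have the same prices and the same utilities.*

### 2.2. Replicas and Manipulation

The **$c$-fold replica** of a MAP replaces each agent by $c$ clones, who form a **type**, and multiplies each capacity by $c$. The case $c=1$ is the MAP itself.

An agent $a$ manipulates by **hiding** a set $D\subseteq R_a$, that is, by reporting $R_a\setminus D$. As in Ortega (2020), these are the only lies I consider. If a hidden object was perfect, its spare copy is discarded, and an object with no copies left is deleted.

A **selection** $\psi$ picks a CCE for every MAP. Its **incentive ratio** $\rho_\psi(n,c)$ is the supremum of $u_a'/u_a$, where $u_a$ and $u_a'$ are the utilities of $a$ under $\psi$ before and after she hides $D$. The supremum runs over all $c$-fold replicas of $n$-agent MAPs, all agents $a$ with $R_a\neq\emptyset$, and all $D$. Only one agent lies, and her clones remain truthful. A strategy-proof solution, such as the egalitarian one, has ratio 1.

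## 3. Manipulation by One Agent

### 3.1. An Example

**Example 1** (No selection is strategy-proof). Table 1 describes a MAP with 10 agents and 15 objects. Each entry is the share of each agent in the row for each object in the column. A dash marks an object that is not reported as acceptable.

*Table 1a: Truthful reports.*

| $N\backslash M$ | $\alpha$ | $\beta_1{:}\beta_4$ | $\gamma_1{:}\gamma_3$ | $\delta_1{:}\delta_3$ | $\zeta_1{:}\zeta_4$ | Utility |
|---|---|---|---|---|---|---|
| $a$ | 1 | – | – | – | 1/2 | **3** |
| 1:3 | 1/3 | 2/3 | 1/3 | – | – | 4 |
| 4:6 | – | – | 1 | 1/3 | – | 4 |
| 7:9 | – | – | – | 1 | 1/6 | 11/3 |
| $q$ | 2 | 2 | 4 | 4 | 1 | |
| Price | 1/4 | 1/4 | 1/4 | 1/4 | 3/8 | |

*Table 1b: Agent $a$ hides $\alpha$.*

| $N\backslash M$ | $\alpha$ | $\beta_1{:}\beta_4$ | $\gamma_1{:}\gamma_3$ | $\delta_1{:}\delta_3$ | $\zeta_1{:}\zeta_4$ | Utility |
|---|---|---|---|---|---|---|
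| $a$ | – | – | – | – | 13/16 | **13/4** |
| 1:3 | 2/3 | 2/3 | 1/3 | – | – | 13/3 |
| 4:6 | – | – | 1 | 1/3 | – | 4 |
| 7:9 | – | – | – | 1 | 1/16 | 13/4 |
| $q$ | 2 | 2 | 4 | 4 | 1 | |
| Price | 3/13 | 3/13 | 3/13 | 4/13 | 4/13 | |

In both tables the market clears and every agent spends 1 on her cheapest objects. Lemma 1 applies to both, so under every selection the lie raises the utility of $a$ from 3 to 3.25.

The lie works through other agents' budgets. It lowers the price of the $\gamma$ objects, which leaves agents 4:6 with more money. They bid up the $\delta$ objects. Agents 7:9 then have less money with which to compete against $a$ for the $\zeta$ objects.

### 3.2. The Lower Bound

A longer chain amplifies this effect until almost all competition disappears.

**Theorem 1.** *For all integers $n\ge60$ and $c\ge1$ there is a MAP with $n$ agents and $O(cn^8)$ objects whose $c$-fold replica has an agent $a$ and an object in $R_a$ with the following properties.*

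1. *Both before and after $a$ hides this object, no object is perfect, and CCE prices and utilities are unique.*
2. *Hiding it multiplies the utility of $a$ by more than $n-6\log n-19$.*

*Hence $\rho_\psi(n,c)>n-6\log n-19$ for every selection $\psi$.*

In the construction, $a$ competes with $n-O(\log n)$ rival types for a set of *prizes*. The rivals also buy *staples*, which are cheap when $a$ is truthful.

The object that $a$ hides is called the *lever*. The unit she releases must be absorbed by agents who have almost no money left, so the price of the lever falls by an amount that does not vanish as $c$ grows. This change passes through about $3\log n$ pairs of types, each of which reverses its sign and doubles its size. At the end of the chain the staples cost nearly a whole budget, and the rivals can hardly afford any prizes.

## 4. An Asymptotically Least Manipulable Selection

To show that Theorem 1 is sharp, I need a selection whose prices respond to reports in a controlled way.

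**Definition 2.** A CCE is **tight** if for every object $k$ there is an agent $i$ with $z_{ik}>0$ and $t_i=p_k$.

Equivalently, each object has a buyer who spends her entire budget and buys nothing more expensive. The idea is similar to that of the highest equilibrium prices in assignment markets with money (Demange and Gale, 1985).

**Theorem 2.** *Every MAP has a tight CCE. All its tight CCE have the same prices and the same utilities.*

**Theorem 3.** *If $\psi$ always selects a tight CCE, then for all $n$ and $c$,*

$$\rho_\psi(n,c)\le\min\Big\{n,\ n-\tfrac17\log n+5\Big\}.$$

The proof shows that a chain like the one in Theorem 1 is unavoidable. For $a$ to gain a factor close to $n$, almost all the money in the truthful market must be spent on expensive objects. Few types can then exhaust their budgets on cheap objects. Only these types can amplify a change in low prices, and each of them can at most triple it.

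Theorems 1 and 3 give the main conclusion.

**Corollary 1.** *As $n\to\infty$, $\ \inf_\psi\rho_\psi(n,c)=n-\Theta(\log n)$, with constants independent of $c$.*

Ortega (2020) calls a solution **independent of perfect objects** if adding a perfect object raises by exactly 1 the utility of every agent who accepts it. Imposing this axiom does not change the answer.

**Corollary 2.** *The bound in Theorem 3 also holds for a selection that is independent of perfect objects.*

## 5. Conclusion

With dichotomous preferences and multi-unit demand, hiding objects is never profitable under the egalitarian solution. Under the competitive solution, even with the best equilibrium selection, the worst-case gain is a factor $n-\Theta(\log n)$. It arises from income effects and needs neither collusion, perfect objects nor multiple equilibria. Large capacities and many clones do not by themselves limit it. A large-market guarantee in this domain must restrict something else as well, such as the number of objects.

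## Appendix: Proofs

**Lemma 1.** *If in some CCE every object has a share strictly between 0 and 1, then all CCE have the same prices and utilities.*

*Proof.* Let $(Z,p)$ be such a CCE, and let $(Z',p')$ be a CCE with $p'\ne p$. Let $\tau$ be the least value of $p_k\wedge p'_k$ among objects with $p_k\neq p'_k$, attained at $k^*$. An object with a zero price goes in full to everyone who accepts it, so it is perfect and has no fractional shares in $Z$. Hence $\tau>0$.

An object that costs less than $\tau$ in one equilibrium has the same price in the other. So in both equilibria, the money that agent $i$ has left for the remaining objects is

$$b_i=\max\Big\{0,\ 1-\sum_{k\in R_i:\ p_k<\tau}p_k\Big\}.$$

Let $X=\{k:p_k=\tau\}$ and $X'=\{k:p'_k=\tau\}$. For $S\subseteq X\cup X'$ define

$$f_i(S)=\min\{|R_i\cap S|,\ b_i/\tau\},\qquad f(S)=\sum_i f_i(S),\qquad q(S)=\sum_{k\in S}q_k.$$

Objects in $S$ cost at least $\tau$ in both equilibria, so in either one agent $i$ receives at most $f_i(S)$ units from $S$. Thus $q(S)\le f(S)$. She receives exactly $f_i(X)$ units from $X$ under $Z$, and exactly $f_i(X')$ units from $X'$ under $Z'$. Thus $f(X)=q(X)$ and $f(X')=q(X')$. Since $f$ is submodular,

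$$f(X\cup X')\le f(X)+f(X')-f(X\cap X')\le q(X\cup X').$$

Therefore, in both equilibria, each agent receives exactly $f_i(S)$ units from $S=X\cup X'$.

Consider the equilibrium in which $k^*$ costs more than $\tau$. At least $q_{k^*}$ agents have a positive share of $k^*$ there. Each of them receives fewer than $b_i/\tau$ units from $S$, so for each of them $f_i(S)=|R_i\cap S|$. They therefore hold full units of $k^*$ in both equilibria. This leaves no fractional share of $k^*$ in $Z$, a contradiction. ∎

**Theorem 1.** *For $n\ge60$ and $c\ge1$, there is an $n$-agent MAP with $O(cn^8)$ objects in whose $c$-fold replica hiding one object multiplies an agent's utility by more than $n-6\log n-19$. Before and after, no object is perfect and CCE prices and utilities are unique.*

*Proof.* I first choose two price vectors, and then build a MAP that has them as equilibrium prices before and after the lie.

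*Step 1: Parameters.* Let $L=n^3$, and let $\ell$ be the smallest even integer with $2^\ell\ge L$. Put $r=n-2\ell-13$. Since $\ell<3\log n+2$ and $n\ge60$,

$$r>n-6\log n-17>0.\tag{5}$$

Define

$$\theta=1-\frac1n-\frac1{n^2},\qquad \eta=\frac{\theta}{2^{\ell+2}L},$$

$$\pi_j=\frac1{4L}+2^{j+1}\eta,\qquad \pi'_j=\pi_j+(-2)^{j-1}\eta\qquad(1\le j\le\ell),$$

$$\varepsilon=\frac{2\pi_1-L\eta}{4c+2}.$$

We have $L\eta<1/(4L)<\pi_1$, and so $0<2c\varepsilon<\pi_1$. Also $L\pi_j<1/2$ for $j<\ell$, and $L\pi_\ell<3/4$. Define four more prices by

$$n^2w=\frac1n,\qquad n^2w'=1-\frac1{n^2},$$

$$n^2v=1-\pi_1+r\Big(1-\frac1n\Big),\qquad n^2v'=1-2(c-1)\varepsilon+\frac r{n^2}.$$

Since $2(c-1)\varepsilon<\pi_1<1/n^3$, both $n^2v$ and $n^2v'$ exceed 1. For $j\ge2$ we have $\pi'_j-\pi'_{j-1}=2^j\eta-3(-2)^{j-2}\eta>0$. Because $\ell$ is even, $\pi'_\ell<\pi_\ell$. Hence

$$\pi_1<\dots<\pi_\ell<w<v\qquad\text{and}\qquad 2c\varepsilon<\pi'_1<\dots<\pi'_\ell<w'<v'.\tag{6}$$

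*Step 2: Agents.* The agents are $a$, a set of $r$ rivals, pairs $G_1,\dots,G_\ell$, a group $G_{\ell+1}$ of eight, and two more pairs $H$ and $W$. Their number is $1+r+2\ell+8+4=n$. Call the members of $H,G_1,\dots,G_{\ell+1}$ *helpers*. Each helper $i$ has an *allowance* $b_i$, which Table 2 expresses in two ways.

*Table 2: Allowances.*

| Group | First expression | Second expression |
|---|---|---|
| $H$ | $\varepsilon$ | $\varepsilon$ |
| $G_1$ | $\pi_1-\varepsilon+L\pi_1/2$ | $2c\varepsilon+L\pi'_1/2$ |
| $G_j$, $2\le j\le\ell$ | $L\pi_{j-1}+L\pi_j/2$ | $L\pi'_{j-1}+L\pi'_j/2$ |
| $G_{\ell+1}$ | $L\pi_\ell+n^2w/8$ | $L\pi'_\ell+n^2w'/8$ |

The two expressions agree. For $G_1$, this is the identity $(2c+1)\varepsilon=\pi_1-L\eta/2$. For $G_j$, it is $(-2)^{j-2}+(-2)^{j-1}/2=0$. For $G_{\ell+1}$, it is $8L(\pi_\ell-\pi'_\ell)=2^{\ell+2}L\eta=\theta=n^2(w'-w)$.

By the bounds in Step 1, every allowance lies in $(0,1)$. The numbers $\eta$ and $\pi_j$ are integer multiples of $1/(2^{\ell+2}n^5)$. So every allowance is an integer multiple of $1/Q$, where

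$$Q=(4c+2)\,2^{\ell+2}n^5=O(cn^8).$$

In particular $1/Q\le\varepsilon$, so $1/Q$ is below every price in (6).

*Step 3: Objects.* Table 3 lists the objects, with their capacities before replication.

*Table 3: Objects and prices.*

| Objects | Number | Accepted by | Capacity | Price before | Price after |
|---|---|---|---|---|---|
| Fillers | $2Q$ | $W$ and some helpers | see below | $1/Q$ | $1/Q$ |
| Lever | 1 | $a$, $G_1$, $H$ | 3 | $\pi_1$ | $2c\varepsilon$ |
| Tier $j$, $1\le j\le\ell$ | $L$ | $G_j$, $G_{j+1}$ | $\lvert G_{j+1}\rvert+1$ | $\pi_j$ | $\pi'_j$ |
| Staples | $n^2$ | $G_{\ell+1}$, rivals | $r+1$ | $w$ | $w'$ |
| Prizes | $n^2$ | $a$, rivals | 1 | $v$ | $v'$ |

The members of $W$ accept all fillers, and helper $i$ accepts the first $(1-b_i)Q$ of them. The capacity of a filler is one plus the number of helpers who accept it.

Take the $c$-fold replica. From now on the group names include all clones, and $a$ denotes one agent of her type. She hides the lever. All objects are over-demanded before the lie. They remain so afterwards, because the lever still has $5c-1>3c$ acceptors.

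*Step 4: The two equilibria.* Both before and after the lie, assign shares as follows.

- Each helper gets a full unit of every filler she accepts. Each member of $W$ gets $1/2$ of every filler.
- Each member of $G_{j+1}$ gets a full unit, and each member of $G_j$ gets $1/2$, of every object in tier $j$.
- Each rival gets a full unit, and each member of $G_{\ell+1}$ gets $1/8$, of every staple.

These markets clear. The lever has $3c$ units, which are assigned as follows.

- Before the lie, each agent of $a$'s type gets 1, each member of $G_1$ gets $1-\varepsilon/\pi_1$, and each member of $H$ gets $\varepsilon/\pi_1$.
- After the lie, the $c-1$ clones of $a$ and the $2c$ members of $G_1$ get 1 each, and the $2c$ members of $H$ get $1/(2c)$ each.

Finally, the rivals and the agents of $a$'s type spread their remaining money equally over the prizes. Before the lie this money totals

$$c(1-\pi_1)+cr(1-1/n)=cn^2v,$$

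and after it,

$$1+(c-1)(1-2c\varepsilon)+cr/n^2=cn^2v'.$$

So the prize markets clear. Each of these agents has an amount in $(0,1]$ to spend on prizes, and $n^2v,n^2v'>1$. Their prize shares therefore lie in $(0,1)$.

Every agent spends exactly 1. This is immediate for $W$, the rivals and $a$'s type. A helper spends $1-b_i$ on fillers. On the other objects she spends the first expression in Table 2 before the lie, and the second one after it.

By (6), each agent holds a full unit of every object she reports, except those with the highest price in her report. Her bundle is thus optimal, and both assignments are CCE. In both, every object has a share in $(0,1)$, so Lemma 1 gives uniqueness.

*Step 5: The gain.* Since $\pi_1+r/n\le1$, we have $n^2v\ge r$. Hence

$$u_a=1+\frac{1-\pi_1}{v}\le1+\frac{n^2}r,\qquad u'_a=\frac1{v'}\ge\frac{n^2}{1+r/n^2}\ge n^2-r.$$

Using $r\le n$ and (5),

$$\frac{u'_a}{u_a}\ge r\,\frac{n^2-r}{n^2+r}\ge r-2>n-6\log n-19.\qquad∎$$

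Theorems 2 and 3 rest on an auxiliary lemma, for which I need some notation. Consider the $c$-fold replica of a MAP $(R,q)$, and let agent $a$ hide a set $D$, possibly empty. Objects in $D$ may lose copies or be deleted when she does so. Let $(Z,p)$ and $(Z',p')$ be tight CCE before and after. Let $t_i$ and $t'_i$ be the cutoffs for the reported preferences, and put $s_i=t_i\wedge t'_i$.

Partition the agents into **classes**: $a$ alone, her clones if she has any, and each of the other types. By (1), $s_i$ is constant within a class. For $\tau\ge0$, let $h(\tau)$ be the number of classes with $s_i<\tau$, and let

$$F(\tau)=\tau|D|+\sum_{k\notin D}\big|(p_k\wedge\tau)-(p'_k\wedge\tau)\big|.$$

**Lemma 2.** *For every $\tau\ge0$, $\ F(\tau)\le3^{h(\tau)}\,\tau|D|$.*

*Proof. Step 1.* I claim that in either equilibrium, each object $k\notin D$ has at most $cq_k-c/2$ acceptors whose cutoff is strictly above its price.

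These agents hold full units by (2), and by tightness some other agent has a positive share. So there are fewer than $cq_k$ of them. Before the lie their number is a multiple of $c$, and the claim follows. After the lie, (1) shows that the cutoff of $a$ is at least that of her clones, so their number is congruent to 0 or 1 modulo $c$. It is therefore at most $cq_k-\max\{1,c-1\}\le cq_k-c/2$.

*Step 2.* Fix $\tau$, and let

$$I=\{i:\ t_i<\tau,\ t_i<t'_i\},\qquad B=\{k\notin D:\ p_k<\tau,\ p_k<p'_k\}.$$

Take $k\in B$ and an agent $j\notin I$ with $z'_{jk}>0$. By (3), $t'_j\ge p'_k>p_k$. Since $j\notin I$, we get $t_j\ge\tau\wedge t'_j>p_k$, and so $z_{jk}=1$. Thus the agents outside $I$ hold no more of $k$ under $Z'$ than under $Z$. By Step 1, they also hold at most $cq_k-c/2$ units of it under $Z'$.

Let $y_k$ and $y'_k$ be the total shares of $k$ held by $I$ under $Z$ and $Z'$. Market clearing gives $y'_k\ge\max\{y_k,c/2\}$. The spending of $I$ on $k$ therefore rises by

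$$p'_ky'_k-p_ky_k\ge\frac c2\,(p'_k-p_k).\tag{7}$$

Now take $i\in I$. Her spending can fall only on objects with $z_{ik}>0$, and these have $p_k\le t_i<\tau$. Her spending on $D$ thus falls by at most $t_i|D|$. If $k\notin B\cup D$ and $z_{ik}>0$, then $p'_k\le p_k\le t_i<t'_i$, so $z'_{ik}=1$. Her spending on such an object falls by at most

$$p_k-p'_k=\big|(p_k\wedge t_i)-(p'_k\wedge t_i)\big|.$$

In total, her spending outside $B$ falls by at most $F(t_i)=F(s_i)$.

By (4), she spends 1 before the lie, and she spends at most 1 after it. Summing over $I$ and using (7),

$$\frac c2\sum_{k\notin D}\max\{0,\ (p'_k\wedge\tau)-(p_k\wedge\tau)\}\ \le\ \frac c2\sum_{k\in B}(p'_k-p_k)\ \le\ \sum_{i\in I}F(s_i).\tag{8}$$

*Step 3.* The argument of Step 2 also applies with the two equilibria exchanged. It bounds the price decreases in terms of $I'=\{i:t'_i<\tau,\ t'_i<t_i\}$. The sets $I$ and $I'$ are disjoint, and all their members have $s_i<\tau$.

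Let $s^1\le\dots\le s^h$ be the values of $s_i$ in the $h=h(\tau)$ classes with $s_i<\tau$. A class has at most $c$ members, so adding (8) to its counterpart gives

$$F(\tau)\le\tau|D|+2\sum_{j=1}^hF(s^j).$$

This proves the lemma when $h=0$. Since $h(s^j)\le j-1$ and $s^j<\tau$, induction on $h$ gives

$$F(\tau)\le\tau|D|\Big(1+2\sum_{j=1}^h3^{j-1}\Big)=3^h\,\tau|D|.\qquad∎$$

**Theorem 2.** *Tight CCE exist and are unique in prices and utilities.*

*Proof.* For uniqueness, apply Lemma 2 with $c=1$ and $D=\emptyset$. It gives $F\equiv0$, so $p=p'$.

For existence, fix $e\in(0,1/2]$ and replace each capacity by $q_k-e$. Restrict prices to $[0,2n+1]^M$. Budgets are positive, so by Berge's theorem each agent's demand is nonempty, convex-valued and has a closed graph. Kakutani's theorem gives a pair $(Z^e,p^e)$ such that all bundles are optimal at $p^e$, and $p^e$ maximizes the value of the excess demand of $Z^e$ over the allowed prices.

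If object $k$ were in excess demand, its price would be $2n+1$ and its demand at most $n/(2n+1)<q_k-e$. If it were in excess supply, its price would be 0 and its demand at least $q_k$. Both are contradictions, so all markets clear.

The full units of $k$ add up to an integer, which is at most $q_k-1$. The fractional shares of $k$ thus add up to at least $1-e\ge1/2$, and some agent $i(k)$ has a share in $[1/(2n),1)$. By optimality she spends her entire budget and buys nothing more expensive than $k$.

Let $e\to0$ along a sequence on which $(Z^e,p^e)$ converges and every $i(k)$ is constant. The limit is a CCE, because demand has a closed graph. In it, $i(k)$ has a positive share of $k$ and spends her entire budget. Any object she buys in the limit is eventually bought along the sequence, and so costs no more than $k$. By (1) and (3), $t_{i(k)}=p_k$. ∎

**Theorem 3.** *A selection of tight CCE has incentive ratio at most $\min\{n,\ n-\frac17\log n+5\}$.*

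*Proof.* I use the notation of Lemma 2. Let $u$ and $u'$ be the utilities of $a$ before and after she hides $D$, and let $K=|R_a|$. We may assume $u'>u$.

*Step 1: A large gain requires hiding few objects.* Since $u<u'\le K-|D|$, agent $a$ does not receive all of $R_a$ under $Z$. So $t_a<\infty$, and she spends 1 at prices at most $t_a$. Hence $u>0$ and $t_a\ge1/u$. By (2),

$$k\in R_a\text{ and }z_{ak}<1\ \implies\ p_k\ge1/u.\tag{9}$$

Total spending is at most $cn$, so $\sum_kq_kp_k\le n$. Therefore

$$n\ge\sum_{k\in R_a}p_k=1+\sum_{k\in R_a}(1-z_{ak})p_k\ge1+\frac{K-u}u=\frac Ku.$$

This gives $u'\le K\le nu$, which is the first bound. Write $u'=(n-d)u$ with $d\ge0$. Then

$$|D|\le K-u'\le du.\tag{10}$$

It remains to show that $d\ge\frac17\log n-5$. This is clear if $n<4$ or $d>n/2-1$. Assume otherwise, and put $\tau=4/(nu)\le1/u$.

*Step 2: Low prices change substantially.* By (9), at most $u$ objects in $R_a$ have $p_k<\tau$. Hence

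$$\sum_{k\notin D}z'_{ak}(p_k\wedge\tau)\ge\tau(u'-u)=\frac{4(n-d-1)}n\ge2.$$

The budget constraint gives $\sum_{k\notin D}z'_{ak}(p'_k\wedge\tau)\le1$, so $F(\tau)\ge1$. As $F$ is continuous and $F(0)=0$, there is $\sigma\in(0,\tau)$ with $F(\sigma)=1/2$.

*Step 3: Few classes have low cutoffs.* Let $V=\sum_kq_k(p_k\wedge\sigma)$. By (9), and since $q_k\ge1$ and $K\ge u'$,

$$V\le n-\sum_{k\in R_a}(1-z_{ak})(p_k-\sigma)\le n-(K-u)\Big(\frac1u-\tau\Big)\le n-(n-d-1)\Big(1-\frac4n\Big)\le d+5.$$

Value each unit of object $k$ at $p_k\wedge\sigma$, so that the whole supply is worth $cV$. By (3) and (4), an agent with $t_i<\sigma$ holds a bundle worth 1 under $Z$. There are thus at most $cV$ such agents. An agent with $t'_i<\sigma$ satisfies

$$1=\sum_kz'_{ik}(p'_k\wedge\sigma)\le F(\sigma)+\sum_{k\notin D}z'_{ik}(p_k\wedge\sigma).$$

Her shares outside $D$ under $Z'$ are therefore worth at least $1/2$, and there are at most $2cV$ such agents. All but at most two classes have $c$ members, so

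$$h(\sigma)\le3V+2\le3d+17.$$

*Step 4.* Lemma 2 and (10) now give

$$\frac12=F(\sigma)\le3^{3d+17}\,\tau|D|\le3^{3d+17}\,\frac{4d}n.$$

Since $8d\le3^{d+2}$, we obtain $n\le3^{4d+19}$. Hence $d\ge(\log_3n-19)/4\ge\frac17\log n-5$. ∎

**Corollary 2.** *The bound in Theorem 3 also holds for a selection that is independent of perfect objects.*

*Proof.* Following Ortega (2020, Lemma 4), give each perfect object at price zero to everyone who accepts it. Assign the over-demanded objects by a tight CCE of the MAP that contains only them. The result is a CCE, and this selection is independent of perfect objects.

When $a$ hides $D$, the over-demanded part of the problem changes only in the objects of $D$, some of which may become perfect and leave it. The proofs of Lemma 2 and Theorem 3 allow such deletions. So the utility that $a$ obtains from over-demanded objects grows by at most the stated factor, which is at least 1. Her utility from perfect objects does not grow. ∎
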